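# The Directed Ring Is a Worst Case Among Large Networks with Doubly Stochastic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of GT-SAGA and GT-SVRG depend on the communication graph only through the second singular value $\sigma$ of a doubly stochastic weight matrix. Xin, Khan and Kar remark in passing that no strongly connected graph is more weakly connected than the directed ring. This paper asks whether the remark is true, as measured by $\sigma$, when every graph receives its best weights.

We prove that it is true for all sufficiently large $n$. Every strongly connected digraph on $n$ nodes with self-loops then admits doubly stochastic weights with $\sigma\le\cos(\pi/n)$, the exact value for the ring. The inequality can be made strict unless the graph supports a copy of the ring's matrix with rows and columns permuted. For every $n$, we show that $\sigma\le\cos(\pi/(n+10\sqrt n))$ is attainable, as is at least half of the ring's spectral gap.

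## I. Introduction

Let $\mathcal G$ be a directed network of $n$ nodes, and let $\mathcal W(\mathcal G)$ be the set of doubly stochastic matrices whose nonzero entries correspond to links of $\mathcal G$. We study the weight design problem

$$\text{P1}:\qquad \sigma^*(\mathcal G):=\min_{W\in\mathcal W(\mathcal G)}\sigma(W),\qquad \sigma(W):=\Big\|W-\tfrac1n\mathbf 1_n\mathbf 1_n^\top\Big\|.$$

The variance-reduced methods GT-SAGA and GT-SVRG [1] do not need symmetric weights, and their complexity bounds involve $(1-\sigma)^{-2}$. Problem P1 therefore determines the best guarantee that [1] offers on a given graph.

On the directed ring, the feasible matrices are $(1-q)I_n+qS_n$, where $S_n$ is the cyclic shift. They satisfy $\sigma^2=1-4q(1-q)\sin^2(\pi/n)$. The optimum is thus $R_n:=(I_n+S_n)/2$, with $\sigma(R_n)=\cos(\pi/n)$.

In [1, Sec. IV], the ring is described, without proof, as the least well connected of all strongly connected graphs. We ask whether this is literally true:

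> *Is $\sigma^*(\mathcal G)\le\cos(\pi/n)$ for every strongly connected $\mathcal G$?*

The difficulty is that a doubly stochastic matrix must balance the flow at every node, and each node has unit capacity. Many graphs consequently force some cuts to carry only $\mathcal O(1/n)$ weight, whereas every cut of the ring carries at least $1/2$ in each direction.

*Related work:* Strongly connected digraphs with self-loops always admit irreducible doubly stochastic weights [2], and minimizing $\sigma$ is a semidefinite program [3]. The optimum for the undirected path is also $\cos(\pi/n)$ [4]. Duals of such programs are Euclidean embedding problems [5], [6]. General estimates come from Metropolis weights [7], minimum cut weights [8], [9], and vertex expansion [10], [11]. Remark 3 compares them with our results.

*Main contributions:*

1. For all large $n$, we determine $\max_{\mathcal G}\sigma^*(\mathcal G)$ exactly and show that every maximizer supports a row and column permutation of $R_n$.
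2. For every $n$, we give an explicit lower bound on the optimal spectral gap with the sharp leading term $\pi^2/(2n^2)$.
3. We show that a graph whose optimal gap is close to the ring's must support a permuted ring on almost all of its nodes.

*Outline of the paper:* Section II describes the weights, Section III states the results, and Section IV gives examples. Section V develops general tools. Sections VI and VII treat networks of arbitrary size and large networks, respectively. Section VIII concludes.

*Basic notation:* Bold letters denote vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $N:=2n$ and $\lambda_k:=1-\cos(\pi/k)$, so that $\lambda_n$ is the ring's spectral gap.

## II. Weight Design

Associate with $\mathcal G$ a bipartite graph $H$ on a set $V=A\cup B$ of $N$ vertices. The class $A$ indexes the rows of $W$, the class $B$ indexes its columns, and the edges are the entries allowed to be nonzero. By Birkhoff's theorem, $\mathcal W(\mathcal G)$ is the convex hull of the perfect matchings of $H$.

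A bipartite graph is *elementary* if it is connected and each edge lies in a perfect matching [13]. If $\mathcal G$ is strongly connected and has all self-loops, then $H$ is elementary. Indeed, every link lies on a directed cycle, which the self-loops complete to a permutation.

We call an elementary subgraph $K\subseteq H$ *nice* if $H-V(K)$ has a perfect matching, possibly empty. If $K'$ is nice in $K$ and $K$ is nice in $H$, then $K'$ is nice in $H$.

Given a nice cycle with $2k$ vertices, put weight $1/2$ on its edges and weight $1$ on a perfect matching of the other vertices. The result is $R_k\oplus I_{n-k}$ with rows and columns permuted separately. We write $\ell=\ell(\mathcal G)$ for the largest such $k$.

If $\ell=n$, this matrix already has $\sigma=\cos(\pi/n)$. Otherwise no single cycle suffices, and we average over many. Two ingredients make this work.

(i) *Fair mixing.* We choose a random nice cycle whose distribution maximizes a logarithmic coverage objective, as in proportional fairness [16]. The optimality conditions define a metric in which every cycle used is a longest nice cycle.

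(ii) *A common center.* Wirtinger's inequality controls a function on each cycle around its mean on that cycle. These means differ, so the inequalities cannot simply be averaged. We show that the edges off a longest cycle supply enough extra energy to recenter the inequality at $(\max f+\min f)/2$, which is the same for all cycles.

## III. Main Results

**Assumption 1.** The graph $\mathcal G$ has $n\ge2$ nodes, is strongly connected, and has a self-loop at every node.

**Theorem 1 (Exact extremality of the ring).** *There is an absolute constant $n_0$ such that, under Assumption 1 with $n\ge n_0$,*
$$\sigma^*(\mathcal G)\le\cos(\pi/n).$$
*The inequality is strict if $\ell(\mathcal G)<n$.*

**Theorem 2 (Networks of any size).** *Under Assumption 1,*
$$1-\sigma^*(\mathcal G)\ \ge\ \max\Big\{\frac{\pi^2}{2(n+10\sqrt n)^2},\ \ 2\lambda_{2n},\ \ \frac1{n\ell}\Big\}.\tag{1}$$
*Moreover, with an absolute implied constant,*
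$$1-\sigma^*(\mathcal G)\ \ge\ \Big(1+\frac{(1-\ell/n)^4}{6000}-\mathcal O(n^{-1/2})\Big)\frac{\pi^2}{2n^2}.\tag{2}$$

The first term of (1) gives $\sigma^*\le\cos(\pi/(n+10\sqrt n))$. The second is at least $\lambda_n/2$ and at least $2/n^2$.

For the next statement, suppose as in [1] that each node holds between $m$ and $M$ component functions, all $L$-smooth. Suppose also that the global cost is $\mu$-strongly convex, and put $Q=L/\mu$. By [1, Thms. 1 and 2], GT-SAGA and GT-SVRG reach accuracy $\epsilon$ with, respectively,

$$\mathcal O\Big(\max\Big\{M,\frac Mm\frac{Q^2}{(1-\sigma)^2}\Big\}\log\frac1\epsilon\Big)\quad\text{and}\quad\mathcal O\Big(\Big(M+\frac{Q^2\log Q}{(1-\sigma)^2}\Big)\log\frac1\epsilon\Big)$$

component gradients per node. Substituting Theorems 1 and 2 gives the following.

**Corollary 1 (Guarantees on every topology).** *Under Assumption 1, with weights solving P1, both bounds hold with $n^4$ in place of $(1-\sigma)^{-2}$. For $n\ge n_0$, the largest possible value of this network factor is exactly $\lambda_n^{-2}\sim4n^4/\pi^4$.*

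**Remark 1 (Big data regime).** For balanced data, the single condition $m\gg Q^2n^4$ yields the linear speedup of [1] on every strongly connected network. More generally, for $n\ge n_0$, any guarantee that depends monotonically on $\sigma$, and on no other feature of the topology, transfers from the ring to all networks with unchanged constants.

**Remark 2 (What is not proved).** The proof of Theorem 1 does not give a useful value of $n_0$. We conjecture that $\sigma^*\le\cos(\pi/n)$ for every $n\ge2$. Below $n_0$, our general guarantee is Theorem 2.

**Remark 3 (Comparison with related work).** For undirected graphs, lazy Metropolis weights give $1-\sigma\ge1/(71n^2)$ [7]. Theorem 1 raises the constant asymptotically to the optimal $\pi^2/2$ and covers directed graphs, although its weights require knowledge of the whole graph.

The bounds of [8], [9] scale with the minimum cut weight, so they lose a factor of order $n$ when that weight is of order $1/n$. Montenegro [9] also shows that drifting walks on a cycle are within a factor of two of the worst spectral gap among walks with a prescribed minimum flow. The Cheeger inequalities of [10], [11] apply to optimized weights, including directed ones in [11], but have quadratic and logarithmic slack.

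The closest sharp result we know is due to Goemans and Rendl [12]: a fractional tour satisfying the subtour constraints has at least the algebraic connectivity of a cycle. This settles our question when $H$ admits such a tour, which already fails for a star. We know of no earlier sharp bound for all strongly connected digraphs.

## IV. Examples

*The path.* Put weight $1/2$ on each link of the undirected path and on the two end self-loops. This matrix is a row and column permutation of $R_n$. All doubly stochastic matrices on a path are symmetric, so it is optimal by [4]. Thus the ring is not the only extremal graph.

*The star.* For a star with $n\ge4$ nodes, $\ell=3$. Weight $1/(n-1)$ on each link gives $1-\sigma=1/(n-1)$, while (1) guarantees $1/(3n)$. Here every feasible matrix has a very light cut, yet the network mixes much faster than the ring.

## V. Analysis: A General Embedding Approach

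### A. Preliminaries

An *embedding* $\mathbf x$ assigns a Euclidean vector $\mathbf x_v$ to each $v\in V$. For edge weights $p$ and vertex masses $\omega$, define

$$\mathcal E_p(\mathbf x):=\sum_{uv}p_{uv}\|\mathbf x_u-\mathbf x_v\|^2,\qquad \operatorname{Var}_\omega(\mathbf x):=\min_{\mathbf c}\sum_v\omega_v\|\mathbf x_v-\mathbf c\|^2 .$$

We identify an edge set with its indicator, and omit $\omega$ when all masses are one. Let $Y=Y(\mathbf x)$ be the maximum of $\mathcal E_{\mathcal M}(\mathbf x)$ over the perfect matchings $\mathcal M$ of $H$.

The first lemma is a bipartite form of the duality in [5], [6].

**Lemma 1.** *We have $1-\sigma^*(\mathcal G)=\min_{\mathbf x}Y(\mathbf x)/\operatorname{Var}(\mathbf x)$, where the minimum is over nonconstant embeddings.*

*Proof.* On scalar functions, the form $\mathcal E_W$ has matrix
$$\Lambda_W=\begin{bmatrix}I_n&-W\\-W^\top&I_n\end{bmatrix}.$$
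Its eigenvalues are one plus or minus the singular values of $W$. Hence $1-\sigma(W)=\min_X\langle\Lambda_W,X\rangle$, over $X\succeq0$ with $\operatorname{tr}X=1$ and $X\mathbf 1_N=\mathbf 0$.

The objective is affine in each variable, and both domains are compact and convex. We may therefore exchange $\max_W$ and $\min_X$. Finally, write $X$ as a Gram matrix and apply Birkhoff's theorem. ∎

An *ear* of a subgraph $K$ is a path with an odd number of edges, none of them in $K$, whose ends lie in $K$ and whose interior avoids $K$. We use two standard facts about elementary bipartite graphs [13, Sec. 4.1].

- **(F1)** Suppose there are at least four vertices. Direct the edges of any perfect matching from $B$ to $A$, and all other edges from $A$ to $B$. The resulting digraph is strongly connected. In particular, every degree is at least two.
- **(F2)** Attaching an ear to an elementary bipartite graph gives an elementary graph.

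The next lemma is a variant of Little's theorem [14].

**Lemma 2.** *Let $K$ be nice in an elementary bipartite graph $H$, and let $e$ be an edge not in $K$. Then $K$ has an ear $E$ containing $e$ such that $K\cup E$ is nice.*

*Proof.* Put $U=V(H)\setminus V(K)$. Let $\mathcal M$ be the union of a perfect matching of $K$ and one of $H[U]$.

If $e\notin\mathcal M$, replace $e$ by a three-edge path and add the middle edge to $\mathcal M$. The graph remains elementary, and any ear through the middle edge contains the whole path. We may therefore assume that $e=a'b'\in\mathcal M$, with $a'\in A\cap U$ and $b'\in B\cap U$.

By (F1), there is a directed path from $V(K)$ to $a'$ with only its first vertex $a$ in $K$. Its first edge is not in $\mathcal M$, so $a\in A$. Exchanging matching and non-matching edges along it turns the matching of $U$ into a matching $\mathcal M_1$ that covers exactly $(U\cup\{a\})\setminus\{a'\}$. Likewise, a directed path from $b'$ to $V(K)$ gives a vertex $b\in B\cap V(K)$ and a matching $\mathcal M_2$ that covers exactly $(U\cup\{b\})\setminus\{b'\}$.

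The multigraph $\mathcal M_1+\mathcal M_2$ consists of even cycles, doubled edges, and two paths with ends $a,b,a',b'$. The path from $a$ enters each of its $B$-vertices by an edge of $\mathcal M_1$, so it cannot end at $b$. Hence $e$ joins the two paths into an ear $E$ from $a$ to $b$. The other components have perfect matchings, and (F2) completes the proof. ∎

Taking $K$ to be a single edge shows that any two edges, and hence any two vertices, lie on a common nice cycle. If $K$ is a nice cycle, then $E$ together with *either* arc between its ends is a nice cycle, because the other arc has an even number of interior vertices.

Every edge lies in a perfect matching, and every nice cycle $C$ lies in a union of two. Thus
$$\|\mathbf x_u-\mathbf x_v\|^2\le Y\ \text{ for each edge }uv,\qquad \mathcal E_C(\mathbf x)\le2Y.\tag{3}$$
Any two vertices are joined by an arc of a nice cycle in two ways, using at most $2\ell$ edges in total. The Cauchy–Schwarz inequality therefore gives
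$$\|\mathbf x_u-\mathbf x_v\|^2\le\ell Y\le NY/2\qquad\text{for all }u,v\in V.\tag{4}$$

We also need a discrete Wirtinger inequality (cf. [15]). If $\mathbf z_k=-\mathbf z_0$, then
$$\frac12\sum_{j=1}^k\|\mathbf z_j-\mathbf z_{j-1}\|^2\ge\lambda_k\sum_{j=1}^k\|\mathbf z_j\|^2.\tag{5}$$
Equality forces $\mathbf z_{j-1}+\mathbf z_{j+1}=2\cos(\pi/k)\,\mathbf z_j$ for $0<j<k$. Both statements follow by Fourier expansion in the odd multiples of the frequency $\pi/k$.

### B. Auxiliary Results

**Lemma 3.** *Every embedding satisfies $\operatorname{Var}(\mathbf x)\le n\ell Y$ and $2\lambda_{2n}\operatorname{Var}(\mathbf x)\le Y$.*

*Proof.* Recall that $2N\operatorname{Var}(\mathbf x)=\sum_{u,v}\|\mathbf x_u-\mathbf x_v\|^2$. The first bound follows from (4).

For the second, fix $u$ and put $g_v=\|\mathbf x_v-\mathbf x_u\|$. Take a nice cycle through $u$ and a maximizer of $g$. By (3), the squared increments of $g$ around it sum to at most $2Y$.

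Insert each missing vertex between two consecutive vertices whose $g$-values bracket its own. This does not increase the sum, and it produces a cyclic order of all $N$ vertices. Since $g_u=0$, inequality (5) gives $\lambda_{2n}\sum_vg_v^2\le Y$. Now sum over $u$. ∎

The next lemma reduces the analysis to graphs with few branch points. The *rank* of a connected graph is its number of edges, minus its number of vertices, plus one.

**Lemma 4.** *For every embedding and integer $r_0\ge1$, there are a nice subgraph $K$ of rank between $1$ and $r_0$ and masses $\omega_v\ge1$ on $V(K)$, with total $N$, such that*
$$\operatorname{Var}_\omega(\mathbf x)\ge\operatorname{Var}(\mathbf x)-\frac{N^2Y}{2r_0}.$$

*Proof.* Start with $K=H$ and unit masses. Suppose the current $K$ has rank $r>r_0$. Call a path $E$ *removable* if $K=K'\cup E$, where $K'$ is nice in $K$ and $E$ is an ear of $K'$. The interior vertices of such a path have degree two in $K$, and its ends have degree at least three. Distinct removable paths therefore share no edges or interior vertices.

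We claim that there are more than $r$ removable paths. Prescribe any $r$ edges. Start from the first and rebuild $K$ using Lemma 2, passing each new ear through a missing prescribed edge as long as one exists. Each ear raises the rank by one, so exactly $r$ ears are added. All prescribed edges are present after $r-1$ of them. The last ear is thus removable and avoids the prescribed edges, which proves the claim.

Let $\mathbf c$ be the current center of mass, and let $v^*$ be a vertex of $K$ farthest from it. At least $r$ removable paths do not have $v^*$ in their interior, and one of them has interior mass at most $N/r$. Remove that path and transfer its interior mass to $v^*$.

The second moment about $\mathbf c$ does not decrease. By (4), the center of mass moves by at most $r^{-1}\sqrt{NY/2}$. The variance therefore drops by at most $N^2Y/(2r^2)$. Summing over $r>r_0$ proves the lemma. ∎

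Finally, we need an estimate in one variable. For a Lipschitz function $f$ on an arc $I$, with values in $[-1,1]$, put
$$\mathcal A_f(I):=\int_I\big(f'^2+1-f^2\big),\qquad \Phi(y):=2\int_y^1\sqrt{1-h^2}\,dh .$$
Note that $\Phi(-1)=\pi$. We use the classical calibration $f'^2+1-f^2\ge2|f'|\sqrt{1-f^2}$, which gives
$$\mathcal A_f(I)\ \ge\ \text{the total variation of }\Phi\circ f\text{ on }I.\tag{6}$$

**Lemma 5.** *Let $f$ have end values $y_1\le y_2$ on $I$, and put $d=2-y_1-y_2$. If $0<\delta\le\min\{\pi,|I|\}$, then*
$$\mathcal A_f(I)+\frac{7d^2}{4\delta}\ge\Phi(y_1)+\Phi(y_2).$$

*Proof.* Let $z=\max\{-y_1,0\}+\max\{-y_2,0\}$. Let $g$ be the function on $I$, of constant absolute slope, that rises from $|y_1|$ to $1$ and then falls to $|y_2|$. Then $\int g'^2\le(d-2z)^2/\delta$.

The function $h=\max\{|f|,g\}$ satisfies $h'^2\le f'^2+g'^2$ almost everywhere, and $h^2\ge f^2$. Applying (6) to $h$ and using $|\Phi'|\le2$, we obtain
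$$\mathcal A_f(I)+\frac{(d-2z)^2}{\delta}\ge\Phi(|y_1|)+\Phi(|y_2|)\ge\Phi(y_1)+\Phi(y_2)-4z .$$
Since $\delta\le\pi$, the lemma follows whenever $\frac74d^2-(d-2z)^2\ge4\pi z$, that is, whenever
$$\tfrac34d^2\ge4z\,\big(\pi-(d-z)\big).\tag{7}$$

If $y_1\ge0$, then $z=0$ and (7) holds. If $y_2\le0$, then $d=2+z$, and (7) follows from $\frac34(2+z)^2\ge6z$.

Now let $y_1<0<y_2$, so that $d-z=2-y_2\ge1$. If $z\le0.08d^2$, then (7) holds because $0.32(\pi-1)<3/4$.

In the remaining case, $1-y_2=d-1-z\le0.17d^2$, since $d-1\le d^2/4$. The function $\Phi$ is convex on $[0,1]$, with $\Phi(0)=\pi/2$ and $\Phi(1)=0$. Hence
$$2\Phi(y_2)\le\pi(1-y_2)\le0.17\pi d^2\le\frac{7d^2}{4\pi}\le\frac{7d^2}{4\delta}.$$
By (6), we also have $\mathcal A_f(I)\ge\Phi(y_1)-\Phi(y_2)$. Adding the two bounds completes the proof. ∎

## VI. Analysis for Networks of Any Size

Fix an embedding $\mathbf x$, and take $K$ and $\omega$ from Lemma 4 with $r_0=\lceil\sqrt N\rceil$. In this section, "nice" means nice in $K$.

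### A. Constructing the weights

Cut every edge of $K$ at its midpoint. The two half-edges at a vertex of degree two form one *piece*. Each half-edge at a vertex of larger degree is a piece by itself. Let $v(j)$ be the vertex of piece $j$.

For each vertex $v$, give mass $t_j=\omega_v$ to one of its pieces and mass $t_j=1$ to the others. The total mass $T=\sum_jt_j$ satisfies
$$N\le T\le N+2\sum_v(\deg v-2)\le N+4(r_0-1)\le N+4\sqrt N.\tag{8}$$

Every cycle is a union of pieces. Given a distribution $\nu$ on nice cycles, let $P_j$ be the probability that the cycle contains piece $j$. Choose $\nu$ to maximize $\sum_jt_j\log P_j$. Every edge lies on a nice cycle, so all $P_j$ are positive.

Differentiating toward the point mass at a nice cycle $C$ gives
$$\sum_{j\in C}t_j/P_j\le T.$$
The $\nu$-average of the left side equals $T$, so equality holds on the support of $\nu$.

Give piece $j$ the length $\tau_j:=2\pi t_j/(TP_j)$. **Every nice cycle then has length at most $2\pi$, and every cycle in the support of $\nu$ has length exactly $2\pi$.**

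For each nice cycle $C$, fix a perfect matching $\mathcal M_C$ of $K-V(C)$, and define
$$p:=\mathbb E_\nu\big[\tfrac12\mathbf 1_C+\mathbf 1_{\mathcal M_C}\big].$$
This is a convex combination of perfect matchings of $K$, each of which extends to $H$. Hence $\mathcal E_p(\mathbf x)\le Y$.

Assign resistance $1/(2p_e)$ to each half of edge $e$. If piece $j$ contains half of $e$, then $P_j/2\le p_e\le1-P_j/2$. Moreover, the two weights at a vertex of degree two sum to one. The total resistance $\rho_j$ of piece $j$ therefore satisfies
$$\rho_j\le\frac1{2p_e(1-p_e)}\le\frac2{P_j(2-P_j)}.$$

Divide $\tau_j$ among the half-edges of piece $j$ in proportion to their resistances. This makes $K$ a metric graph. We extend any real function $f$ on $V(K)$ to it by taking the average of the end values at each edge midpoint and interpolating linearly on half-edges.

Attribute half of each term of $\mathcal E_p(f)$ to each half of the corresponding edge. Then $\int_jf'^2$ equals $\rho_j/\tau_j$ times the energy attributed to piece $j$. Consequently,
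$$\sum_jt_j(2-P_j)\int_jf'^2\le\frac T\pi\,\mathcal E_p(f).\tag{9}$$

### B. Bounding the variance on one cycle

Let $C$ be in the support of $\nu$, and suppose that $\max_Kf=1$ and $\min_Kf=-1$. Write $[f_-,f_+]$ for the range of $f$ on $C$.

An ear of $C$ supplied by Lemma 2 forms a nice cycle with either arc between its ends. Since $C$ is a longest nice cycle, **the ear is no longer than either arc, and so has length at most $\pi$.**

**Lemma 6.** *We have*
$$\int_Cf'^2+\frac74\int_{K\setminus C}f'^2\ge\int_Cf^2 .$$

*Proof.* Replacing $f$ by $-f$ if necessary, assume that $c_1:=(f_-+f_+)/2\le0$. Put $c_2:=(f_-+1)/2\ge0$. The map $c\mapsto\int_C(f-c)^2$ is convex, so it suffices to bound its values at $c_1$ and $c_2$ by the left side.

For $c_1$, there is nothing to prove if $f$ is constant on $C$. Otherwise, rescale $f-c_1$ to a function $g$ with range $[-1,1]$ on $C$. By (6), $\mathcal A_g(C)\ge2\pi$. Since $|C|=2\pi$, this says that $\int_Cg'^2\ge\int_Cg^2$.

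For $c_2$, we may assume $f_+<1$, as otherwise $c_2=c_1$. Rescale $f-c_2$ to a function $g$ with $\min_Cg=-1$ and $\max_Kg=1$. The maximum is attained at a vertex off $C$, and Lemma 2 gives an ear $E$ through that vertex. Let $\delta$ be its length and $y_1,y_2$ the values of $g$ at its ends. By the Cauchy–Schwarz inequality,
$$\int_Eg'^2\ge\frac{(2-y_1-y_2)^2}{\delta}.$$

The ends of $E$ divide $C$ into arcs $I$ and $I'$, where $I'$ contains a point with $g=-1$. Inequality (6) gives $\mathcal A_g(I')\ge2\pi-\Phi(y_1)-\Phi(y_2)$. Lemma 5 applies to $I$, because $\delta\le\min\{\pi,|I|\}$. Adding the two bounds yields $\mathcal A_g(C)+\frac74\int_Eg'^2\ge2\pi$, as required. ∎

The inequality improves when all nice cycles miss many vertices. Let $\beta\ge1$ be the function equal to $t_j/P_j$ on piece $j$, and put $\eta:=(N-2\ell)/T\in[0,1]$.

**Lemma 7.** *We have*
$$\int_C\beta f'^2+\frac{11}4\int_{K\setminus C}f'^2\ge\int_Cf^2+\frac{\eta^4}{100}.$$

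*Proof.* Let $\xi=\max\{1-f_+,\,1+f_-\}$. If $\xi>0$, an ear through the corresponding extreme vertex shows that $\int_{K\setminus C}f'^2\ge4\xi^2/\pi\ge\xi^2$. When $\xi\ge\eta^2/10$, the claim therefore follows from Lemma 6.

Suppose that $\xi<\eta^2/10$. There are at most $T-N$ vertices of degree above two, so $C$ has at most $2\ell+T-N$ pieces. Thus $\int_C\beta^{-1}\le2\pi(1-\eta)$. Integrate
$$\beta f'^2+\beta^{-1}(1+\eta^2-f^2)\ge2|f'|\sqrt{1+\eta^2-f^2}$$
around $C$. The integral of the left side is at most
$$\int_C\beta f'^2-\int_Cf^2+2\pi+2\pi\eta^2(1-\eta).$$

On the right side, $f$ crosses $[-1+\xi,1-\xi]$ at least twice, and
$$\int_{-1}^1\sqrt{1+\eta^2-h^2}\,dh=\eta+(1+\eta^2)\Big(\frac\pi2-\arctan\eta\Big)\ge\frac\pi2(1+\eta^2)-\eta^3 .$$
The integral of the right side is therefore at least
$$2\pi(1+\eta^2)-4\eta^3-8\xi\sqrt{\eta^2+2\xi}\ \ge\ 2\pi(1+\eta^2)-5\eta^3 .$$
Hence $\int_C\beta f'^2-\int_Cf^2\ge(2\pi-5)\eta^3\ge\eta^4/100$. ∎

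### C. Main estimate

**Proposition 1.** *Every nonconstant embedding satisfies*
$$\frac{2\pi^2\operatorname{Var}(\mathbf x)}{Y}\le\Big(\frac{T}{\sqrt{1+\eta^4/6000}}+\pi\sqrt{T/2}\Big)^2+\pi^2N^{3/2}.$$

*Proof.* Combine Lemmas 6 and 7 with coefficients $7/8$ and $1/8$, and use $\int_Cf^2\le2\pi$. After undoing the normalization, every real $f$ satisfies
$$\int_C\Big(\frac78+\frac\beta8\Big)f'^2+\frac{15}8\int_{K\setminus C}f'^2\ge\Big(1+\frac{\eta^4}{6000}\Big)\int_C(f-c)^2 .$$
Here $c=(\max_Kf+\min_Kf)/2$ does not depend on $C$.

Average over $C\sim\nu$. Since $t_j\ge1$, the coefficient of $\int_jf'^2$ on the left is
$$\frac{t_j}8+\frac{15}8-P_j\le t_j(2-P_j).$$
Let $\bar f_j$ be the mean of $f$ on piece $j$. By Jensen's inequality,
$$\mathbb E_\nu\int_C(f-c)^2\ge\sum_jP_j\tau_j(\bar f_j-c)^2=\frac{2\pi}T\sum_jt_j(\bar f_j-c)^2.$$

Apply these bounds and (9) to each coordinate of $\mathbf x$, and sum. For some vector $\mathbf c$, we obtain
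$$\Big(1+\frac{\eta^4}{6000}\Big)\sum_jt_j\|\bar{\mathbf x}_j-\mathbf c\|^2\le\frac{T^2}{2\pi^2}\,\mathcal E_p(\mathbf x)\le\frac{T^2Y}{2\pi^2}.$$
By (3), $\|\bar{\mathbf x}_j-\mathbf x_{v(j)}\|\le\sqrt Y/2$. The triangle inequality then gives
$$\sqrt{\operatorname{Var}_\omega(\mathbf x)}\le\Big(\sum_jt_j\|\bar{\mathbf x}_j-\mathbf c\|^2\Big)^{1/2}+\frac{\sqrt{TY}}2 .$$
Lemma 4 completes the proof. ∎

*Proof of Theorem 2.* By (8), $T+\pi\sqrt{T/2}\le N+6.23\sqrt N+4.45$. For $N\ge4$, the square root of the right side in Proposition 1 is therefore at most
$$N+6.23\sqrt N+4.45+\frac{\pi^2}2\sqrt N\ \le\ N+13.4\sqrt N\ \le\ 2(n+10\sqrt n).$$
Lemma 1 now gives the first bound in (1). The other two follow from Lemmas 1 and 3.

Finally, (8) gives $T/N=1+\mathcal O(n^{-1/2})$ and $\eta=1-\ell/n+\mathcal O(n^{-1/2})$. Substituting these into Proposition 1 proves (2). ∎

## VII. Analysis for Large Networks

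We remove the error term by the stability method familiar from extremal graph theory. A counterexample would have to resemble a ring so closely that it can be compared with one directly.

If $\ell=n$, Section II already gives $\sigma^*\le\cos(\pi/n)$. Suppose, then, that there are graphs with arbitrarily large $n$ for which $\ell<n$ and $1-\sigma^*\le\lambda_n$. All limits below are taken along this sequence and are uniform over vertices.

By Lemma 1, each graph has an embedding with
$$\operatorname{Var}(\mathbf x)=N,\qquad Y\le N\lambda_n\le2\pi^2/N.\tag{10}$$
By (2), $s:=N-2\ell=o(N)$. Fix a nice cycle $C$ with $2\ell$ vertices, and translate $\mathbf x$ to have mean zero on $C$.

### A. The shape of the embedding

We first record a locality property. Consider any nice cycle that misses $o(N)$ vertices. An ear supplied by Lemma 2 has $o(N)$ edges and lies on a nice cycle. By (3), (10) and the Cauchy–Schwarz inequality,
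$$\text{the image under }\mathbf x\text{ of every such ear has diameter }o(1).\tag{11}$$
In particular, every vertex is embedded within $o(1)$ of a vertex of $C$.

By (4), all $\|\mathbf x_v\|$ are bounded. The quantity $S:=\sum_{v\in C}\|\mathbf x_v\|^2$ satisfies $S\le\operatorname{Var}(\mathbf x)\le S+\mathcal O(s)$, so $S=N-o(N)$.

**Lemma 8.** *There are equally spaced phases $\theta_v$ around $C$ and orthogonal vectors $\mathbf u,\mathbf w$ such that*
$$\mathbf x_v=\mathbf u\cos\theta_v+\mathbf w\sin\theta_v+o(1)\qquad(v\in C),$$
*with $\|\mathbf u\|\ge\|\mathbf w\|$ and $\|\mathbf u\|^2+\|\mathbf w\|^2=2+o(1)$. Moreover, $Y\ge\lambda_\ell S$.*

*Proof.* Let $\hat{\mathbf x}_k$, for $-\ell<k\le\ell$, be the Fourier coefficients of $\mathbf x$ around $C$. Then $\hat{\mathbf x}_0=\mathbf 0$ and
$$S=2\ell\sum_k\|\hat{\mathbf x}_k\|^2,\qquad Y\ge\tfrac12\mathcal E_C(\mathbf x)=2\ell\sum_k\Big(1-\cos\frac{\pi k}\ell\Big)\|\hat{\mathbf x}_k\|^2\ge\lambda_\ell S .$$
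For $2\le|k|\le\ell$, we have
$$\frac{1-\cos(\pi k/\ell)}{\lambda_\ell}-1\ge\frac{4k^2}{\pi^2}-1\ge\frac{k^2}7.$$
Since $Y\le N\lambda_\ell$, it follows that
$$\sum_{|k|\ge2}k^2\|\hat{\mathbf x}_k\|^2\le\frac{7(N-S)}{2\ell}=o(1).$$
By the Cauchy–Schwarz inequality, $\sum_{|k|\ge2}\|\hat{\mathbf x}_k\|=o(1)$. The terms $k=\pm1$ describe an ellipse, and we take $\mathbf u,\mathbf w$ to be its principal semi-axes. ∎

### B. Main result for large networks

*Proof of Theorem 1.* After passing to a subsequence, one of the following two cases holds.

*Case 1: $\|\mathbf w\|\ge w_0$ for a constant $w_0>0$.* By Lemma 8 and (11), every vertex satisfies $\|\mathbf x_v\|^2\le2-w_0^2+o(1)$.

The derivative of $\log\lambda_k$ with respect to $k$ is $-(2-o(1))/k$. Hence $\lambda_\ell/\lambda_n\ge1+(2-o(1))s/N$. Since $s>0$ and $S=N-o(N)$, for large $n$ we get
$$N\le S+s\big(2-w_0^2+o(1)\big)<\frac{\lambda_\ell}{\lambda_n}S\le\frac Y{\lambda_n}\le N,$$
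a contradiction.

*Case 2: $\|\mathbf w\|\to0$.* Now all vertices lie within $o(1)$ of the segment $[-\mathbf u,\mathbf u]$, and $\|\mathbf u\|\to\sqrt2$. Let $U_+$ consist of the vertices off $C$ with $\langle\mathbf x_v,\mathbf u\rangle\ge0$, and let $U_-$ consist of the other vertices off $C$.

Choose $a\in C$ with phase $-\pi/2+o(1)$. Let $C_+$ be the arc that starts at $a$, runs through phase $0$, and has exactly $n-|U_+|$ edges. Its other end $b$ has phase $\pi/2+o(1)$. The complementary arc $C_-$ has $n-|U_-|$ edges.

Let $V_\pm$ be the union of $U_\pm$ and the interior of $C_\pm$. Then
$$|V_+|=|V_-|=n-1,\qquad \mathbf c:=\tfrac12(\mathbf x_a+\mathbf x_b)=o(1).$$
The vertices of $V_\pm$ lie within $o(1)$ of $[\mathbf 0,\pm\mathbf u]$. Choose $v_\pm\in V_\pm$ farthest from $\mathbf c$. Then $\mathbf x_{v_\pm}=\pm\mathbf u+o(1)$.

We next reroute $C$ through $v_+$ and $v_-$. If $v_+\notin C$, take an ear through it from Lemma 2. By (11), the whole ear lies within $o(1)$ of $\mathbf u$. Its interior is therefore in $U_+$, and its ends are interior vertices of $C_+$ with phase $o(1)$. Replace the short arc between these ends by the ear.

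The new cycle is nice and still misses only $o(N)$ vertices. The same step therefore applies to $v_-$, and it involves only vertices of $V_-$. We obtain a nice cycle $C'$ made of two paths $C'_\pm$ from $a$ to $b$. The path $C'_\pm$ contains $v_\pm$ and has its interior in $V_\pm$.

List the vectors $\mathbf x_v-\mathbf c$ along $C'_\pm$, repeating the entry of $v_\pm$ once for each vertex of $V_\pm$ that the path misses. This gives sequences $\mathbf z_0^\pm,\dots,\mathbf z_n^\pm$ with $\mathbf z_n^\pm=-\mathbf z_0^\pm$. Repetitions add no energy. By (3), (5), the choice of $v_\pm$, and (10),
$$Y\ge\tfrac12\mathcal E_{C'}(\mathbf x)\ge\lambda_n\sum_\pm\sum_{j=1}^n\|\mathbf z_j^\pm\|^2\ge\lambda_n\sum_{v\in V}\|\mathbf x_v-\mathbf c\|^2\ge N\lambda_n\ge Y.$$

Equality holds throughout. In particular, each vertex of $V_\pm$ missed by $C'$ is exactly as far from $\mathbf c$ as $v_\pm$, and so lies within $o(1)$ of $\pm\mathbf u$.

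Since $\ell<n$, the cycle $C'$ misses some vertices. Since it is nice, two of the missed vertices are adjacent. By (3), they are embedded $o(1)$ apart, so they belong to the same set $V_\pm$. The corresponding sequence then has three equal consecutive nonzero terms, which contradicts the equality condition in (5).

Both cases are impossible. Hence, for all sufficiently large $n$, $\ell<n$ implies $\sigma^*(\mathcal G)<\cos(\pi/n)$. ∎

## VIII. Conclusions

Under optimal doubly stochastic weights, the directed ring has the smallest spectral gap among all strongly connected networks of the same size, once that size is large enough. Every network that ties with it supports a row and column permutation of its matrix. The complexity bounds of GT-SAGA and GT-SVRG for the ring thus hold on every such network. For arbitrary $n$, we obtained the same gap up to a factor that is at most $2$ and is $1+\mathcal O(n^{-1/2})$. Whether the exact inequality holds for every $n$ remains open.
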